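\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtcolorbox{takeaway}[1]{colback=yellow!8,colframe=black!75,title={Takeaway: #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tvar}{\bar{\sigma}_{\pi_T}^2}

\title{A Short Proof of the Regret Guarantee\\ for Distributional DAgger}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DistIL learns from rich feedback by fitting a student policy to a teacher
under the forward cross-entropy loss. Agrawal, Fein-Ashley and Rashidinejad
(2026) bound its regret by combining a mirror descent analysis with an
imported Hellinger bound for imitation learning. We give a self-contained
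proof in about a page. It rests on one elementary inequality for the change
in KL divergence when the student is reweighted. An exponential weight shows
that each update contracts the divergence, and a linear weight shows that the
divergence controls the reward gap. We obtain the original bound for the last
iterate, with the same assumptions and step size and an explicit constant.
The same argument improves the rate after $n$ rounds from $O(n^{-1/4})$ to
$e^{-\Omega(\sqrt n)}$. Like the original proof, ours updates every state in
every round. We show that the bound is false if only sampled states are
updated, and prove a replacement for that case.
\end{abstract}

\section{Introduction}

Feedback such as an execution trace or a worked solution can turn a language
model into a teacher for itself. \citet{agrawal} treat learning from such a
teacher as interactive imitation in the style of DAgger \citep{ross}. Their
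method, DistIL, minimizes the cross-entropy from teacher to student. Their
main theorem (Theorem~1 there) concerns its natural policy gradient variant,
NPG-DistIL. After $n$ rounds, the student's reward trails the teacher's by at
most a variance term of order $n^{-1/4}$ plus a recoverability term of order
$n^{-1/2}$.

Their proof, which is the only one we know of, has two parts with separate
tools. The first bounds a KL divergence through the general theory of mirror
descent. The second passes to Hellinger distance and cites Proposition~C.1 of
\citet{foster} to reach rewards.

\subsection{Contributions}

We show that one calculation does the work of both parts.

\textbf{A proof from one inequality.}
Multiplying the student's action probabilities by a positive weight and
renormalizing changes its KL divergence from the teacher by an explicit
amount. We evaluate this change for two weights. Together with the usual
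telescoping of rewards, this proves the regret bound
(Theorem~\ref{thm:main}). The whole proof is in Appendix~\ref{app:main}. It
uses only nonnegativity of KL and elementary bounds on $\exp$ and $\log$.

\textbf{A faster rate from the same argument.}
Our recursion for the divergence has no additive error. At the original step
size, the bound on the reward gap therefore decays exponentially in $\sqrt n$.

\textbf{The role of unvisited states.}
The pseudocode of NPG-DistIL updates sampled states, while its original
analysis updates all states. Theorem~\ref{thm:main} follows the analysis. We
show that the bound fails under the other reading
(Proposition~\ref{prop:counter}) and give a bound that does hold there
(Proposition~\ref{prop:sampled}).

\section{Background and Problem Formulation}

\noindent\textbf{Contextual Markov decision process.}
An episode starts from a prompt $x\sim\rho$ and lasts $H$ steps. At the state
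$s_h=(x,y_{1:h-1})$, a policy $\pi$ draws $y_h\sim\pi(\cdot\mid s_h)$ from a
finite action set and earns a bounded reward $r_h(x,y_{1:h})$. Let $\cS$ be
the set of states at which an action is taken. We write $\E^\pi$ for
expectation over an episode of $\pi$, and $J(\pi)=\E^\pi[\sum_h r_h]$.

The teacher $\pi_T$ is fixed. Let $V$ and $Q$ be its value and action-value
functions, with $V(s_{H+1})=0$. Its advantage $A(s,a)=Q(s,a)-V(s)$ has mean
zero under $a\sim\pi_T(\cdot\mid s)$.

\medskip\noindent\textbf{The NPG-DistIL update.}
The algorithm starts from a student $\pi_1$, runs for $n$ rounds, and returns
$\hat\pi=\pi_{n+1}$. To describe round $i$ at a state $s$, put
$p=\pi_T(\cdot\mid s)$, $q=\pi_i(\cdot\mid s)$ and $w=p/q$. The cross-entropy
$-\sum_a p(a)\log q(a)$ has gradient $-w$ in $q$. The update replaces $q$ by
the distribution $u$ that minimizes
$-\langle w,u\rangle+\eta^{-1}\KL(u\|q)$. This minimizer is
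\begin{equation}\label{eq:update}
q^+=\frac{q\,e^{\eta w}}{\E_q[e^{\eta w}]},
\end{equation}
because the objective equals $\eta^{-1}\KL(u\|q^+)$ plus a constant.

With \emph{full updates}, every round applies \eqref{eq:update} at every
state. (States that the student cannot reach play no role.) With
\emph{sampled updates}, round $i$ applies it only on the set $\cS_i$ of
states seen in a nonempty batch of fresh episodes of $\pi_i$, and leaves the
other states unchanged.

\medskip\noindent\textbf{Problem-dependent coefficients.}
We use the four quantities in Definitions~1--4 of \citet{agrawal}.

\begin{definition}[\textbf{Concentrability, variance and recoverability}]
\label{def:coef}
Let $v(s)=\E_{a\sim\pi_T(\cdot\mid s)}[A(s,a)^2]$, and set
\begin{align*}
C&=\sup_{i,s,a}\frac{\pi_T(a\mid s)}{\pi_i(a\mid s)},
&C_0&=\sup_s\KL\big(\pi_T(\cdot\mid s)\,\|\,\pi_1(\cdot\mid s)\big),\\
\tvar&=\sup_\pi\sum_{h=1}^H\E^\pi[v(s_h)],
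&\mu_T&=\sup_{s,a}|A(s,a)|.
\end{align*}
\end{definition}

Since $\E_q[w]=1$, we have $C\ge1$. We assume $C_0>0$, since otherwise the
student already equals the teacher.

\medskip\noindent\textbf{Notation.}
Logarithms are natural, and $\KL(p\|q)=\E_p[\log(p/q)]$. We abbreviate
$D_i(s)=\KL(\pi_T(\cdot\mid s)\,\|\,\pi_i(\cdot\mid s))$. When $C<\infty$, an
action with $q(a)=0$ has $p(a)=0$ and keeps probability zero, so we discard
it.

\section{Limitations of the Existing Analysis}

The central estimate of \citet[Appendix~B.4.4]{agrawal} is the recursion
\begin{equation}\label{eq:old}
D_{i+1}(s)\le(1-\eta)D_i(s)+\tfrac12\eta^2C^2 .
\end{equation}
Its last term is charged even when the student equals the teacher, and it is
the reason that the resulting rate is polynomial. Our proof has no such term.

The original proof also iterates \eqref{eq:old} at every state through all
$n$ rounds, so it analyzes full updates. The pseudocode (Algorithm~2 there)
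loops only over $\cS_i$. Does the bound survive if the remaining states are
left unchanged? It does not, even with horizon one.

\begin{proposition}[\textbf{Sampled updates can leave a constant gap}]
\label{prop:counter}
For all $n,B\ge1$ there is an instance with $H=1$, $C=2$, $C_0=\log2$,
$\tvar=0$, $\mu_T=1$ and $|\cS|=\lceil B\sqrt{2n\log2}\rceil$ with the
following property. Under sampled updates with $B$ prompts per round and
$\eta=C^{-1}\sqrt{2C_0/n}$, every run satisfies
\[
J(\pi_T)-J(\pi_i)\ge\frac1{1+e}\qquad\text{for all } i\le n+1 .
\]
\end{proposition}

Appendix~\ref{app:counter} gives the construction. On these instances the
regret bound would be of order $n^{-1/2}$. We therefore state the theorem for
full updates, the setting of its original proof.

\section{Theoretical Properties of NPG-DistIL}

\subsection{Regret guarantee by reweighting}

\begin{theorem}[\textbf{DistIL regret guarantee}]\label{thm:main}
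Suppose that $C,C_0<\infty$. Run NPG-DistIL with full updates for $n\ge1$
rounds at step size $\eta=C^{-1}\sqrt{2C_0/n}$, and put
$\varepsilon=C\sqrt{2C_0/n}$. Then $\hat\pi=\pi_{n+1}$ satisfies
\begin{equation}\label{eq:main}
J(\pi_T)-J(\hat\pi)\le2\sqrt{\tvar H\varepsilon}+2\mu_TH\varepsilon .
\end{equation}
If $n\ge2C_0$, then \eqref{eq:main} also holds with $\varepsilon$ replaced by
the smaller quantity
\[
\delta=C_0\exp\Big(-\frac{\sqrt{2C_0n}}{4C}\Big).
\]
\end{theorem}

The right-hand side of \eqref{eq:main} is at most
\[
4\left[\sqrt{\tvar\frac{HC}{2}}\Big(\frac{2C_0}{n}\Big)^{1/4}
+\frac{\mu_THC}{2}\sqrt{\frac{2C_0}{n}}\right].
\]
Thus \eqref{eq:main} gives Theorem~1 of \citet{agrawal} with implied constant
$4$. The proof is in Appendix~\ref{app:main}.

\medskip\noindent\textit{Remark (Proof technique).}
We reweight the student by a positive function $f$ and bound its new
divergence from the teacher; this is inequality \eqref{eq:key}. The weight
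$f=e^{\eta(w-1)}$ is the update itself. Its first-order gain and its
second-order cost are multiples of the same $\chi^2$-divergence, so the gain
absorbs the cost. The weight $f=1+A/b$, for a constant $b$, is used only in
the analysis. If the student lost too much reward at a state, this weight
would make the divergence there negative. Since $f$ is linear in $A$, the
only second moment that appears is taken under the teacher, as $\tvar$
requires. Table~\ref{tab:compare} lists what these two substitutions replace.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Task & \citet{agrawal} & This paper\\
\midrule
One update
& First-order optimality, the three-point identity, convexity, and the
H\"older, Young and Pinsker inequalities
& Inequality \eqref{eq:key} with $f=e^{\eta(w-1)}$\\[2pt]
Divergence to reward
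& Comparison of KL with Hellinger distance, then Proposition~C.1 of
\citet{foster}
& Inequality \eqref{eq:key} with $f=1+A/b$, summed along an episode\\[2pt]
$n$ updates
& An affine recursion, two geometric sums, and an average over rounds
& A product of $n$ equal factors\\
\bottomrule
\end{tabularx}
\end{table}

\begin{takeaway}{One inequality gives both parts of the regret bound.}
Reweighting by the update shows that the student approaches the teacher.
Reweighting by the advantage shows that a nearby student loses little reward.
\end{takeaway}

\subsection{Regret guarantee for sampled updates}

The same two estimates apply to sampled updates. Each visit to a state
removes a fixed fraction of the divergence there, so the total divergence
that the student encounters is bounded.

\begin{proposition}[\textbf{Regret with sampled updates}]\label{prop:sampled}
Let $\cS$ be finite, and let $C<\infty$ bound the ratios in
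Definition~\ref{def:coef} almost surely. With $\eta$ and $\varepsilon$ as in
Theorem~\ref{thm:main}, sampled updates satisfy
\[
\frac1n\sum_{i=1}^n\E\big[J(\pi_T)-J(\pi_i)\big]
\le2\sqrt{2\tvar|\cS|\varepsilon}+4\mu_T|\cS|\varepsilon .
\]
\end{proposition}

The proof is in Appendix~\ref{app:sampled}. This is \eqref{eq:main} for a
uniformly random iterate, with $2|\cS|$ in place of $H$. For a fixed batch
size, Proposition~\ref{prop:counter} shows that the factor $|\cS|$ cannot be
replaced by $o(|\cS|)$.

\section{Related Work}

\textbf{Imitation learning and on-policy distillation.}
The algorithm and the regret bound are due to \citet{agrawal}, who build on
the per-state mirror descent analysis of \citet{chang}. We keep their idea of
controlling the divergence at each state separately. The
variance-plus-recoverability form of the bound comes from \citet{foster}. Our
inequality \eqref{eq:value} is a KL version of their Hellinger estimate, and
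we do not claim its statement as new. Identity \eqref{eq:pdl} is the
performance difference lemma \citep{kakade}. Recent theory of on-policy
distillation addresses other questions, including noisy experts
\citep{sriraman}, statistical guarantees for reverse KL \citep{liu}, and the
gradient dynamics of different objectives \citep{strauss}.

\textbf{Exponentiated gradient.}
Update \eqref{eq:update} is a special case of the exponentiated gradient rule
for mixture estimation of \citet{helmbold}. Tracking relative entropy through
the closed form of an update is the method of that paper and of
\citet{kivinen}. The quadratic bound on the exponential is standard for
exponential weights \citep{auer}. In continuous time, \citet{datar} prove
exponential decay of the forward KL divergence along the natural gradient
flow.

\textbf{Change of measure.}
Nonnegativity of the reweighted divergence is the easy direction of the
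variational formula of \citet{donsker}. Variance-sensitive comparisons of
means through KL appear in reinforcement learning \citep{talebi} and in
imitation learning \citep[Appendix~B.6]{tiapkin}. Pairing a linear weight
with $\log(1+z)\ge z-z^2$ is the device behind the Prod algorithm
\citep{cesa}, and related devices give PAC-Bayes bounds
\citep{mhammedi,jang}. All of these tools are known. Our contribution is to
obtain the whole DistIL guarantee, and the faster rate, from a single
reweighting inequality.

\section{Conclusion}

The regret guarantee for NPG-DistIL follows from reweighting the student
twice, once by the update and once by the teacher's advantage. The argument
also shows that the original polynomial rate is loose. It relies on exact
teacher probabilities and on separate updates at each state, so it does not
cover the PPO-style implementation of DistIL with shared parameters.

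\begin{thebibliography}{99}\small

\bibitem[Agrawal et~al.(2026)]{agrawal}
R.~Agrawal, J.~Fein-Ashley, and P.~Rashidinejad.
Reinforcement learning from rich feedback with distributional DAgger.
arXiv:2606.05152, 2026.

\bibitem[Auer et~al.(2002)]{auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 2002.

\bibitem[Cesa-Bianchi et~al.(2007)]{cesa}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 2007.

\bibitem[Chang et~al.(2024)]{chang}
J.~D. Chang et~al.
Dataset reset policy optimization for RLHF. arXiv preprint, 2024.

\bibitem[Datar and Ay(2025)]{datar}
A.~Datar and N.~Ay.
Convergence properties of natural gradient descent for minimizing KL
divergence. \emph{TMLR}, 2025. arXiv:2504.19259.

\bibitem[Donsker and Varadhan(1975)]{donsker}
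M.~D. Donsker and S.~R.~S. Varadhan.
Asymptotic evaluation of certain Markov process expectations for large
time, I. \emph{Communications on Pure and Applied Mathematics}, 1975.

\bibitem[Foster et~al.(2024)]{foster}
D.~J. Foster, A.~Block, and D.~Misra.
Is behavior cloning all you need? Understanding horizon in imitation
learning. \emph{NeurIPS}, 2024. arXiv:2407.15007.

\bibitem[Helmbold et~al.(1997)]{helmbold}
D.~P. Helmbold, R.~E. Schapire, Y.~Singer, and M.~K. Warmuth.
A comparison of new and old algorithms for a mixture estimation problem.
\emph{Machine Learning}, 1997.

\bibitem[Jang et~al.(2023)]{jang}
K.~Jang, K.-S. Jun, I.~Kuzborskij, and F.~Orabona.
Tighter PAC-Bayes bounds through coin-betting. arXiv:2302.05829, 2023.

\bibitem[Kakade and Langford(2002)]{kakade}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

\bibitem[Kivinen and Warmuth(1997)]{kivinen}
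J.~Kivinen and M.~K. Warmuth.
Exponentiated gradient versus gradient descent for linear predictors.
\emph{Information and Computation}, 132:1--63, 1997.

\bibitem[Liu et~al.(2026)]{liu}
H.~Liu, C.-Y. Wei, and J.~Zimmert.
Reverse-KL policy distillation: Statistical guarantees and limits.
arXiv:2610.30844, 2026.

\bibitem[Mhammedi et~al.(2019)]{mhammedi}
Z.~Mhammedi, P.~D. Gr\"unwald, and B.~Guedj.
PAC-Bayes un-expected Bernstein inequality. arXiv:1905.13367, 2019.

\bibitem[Ross et~al.(2011)]{ross}
S.~Ross, G.~J. Gordon, and J.~A. Bagnell.
A reduction of imitation learning and structured prediction to no-regret
online learning. \emph{AISTATS}, 2011.

\bibitem[Sriraman et~al.(2026)]{sriraman}
V.~Sriraman, P.~Liu, D.~Hsu, and A.~Block.
Behavior cloning is not all you need: The optimality of on-policy
distillation for noisy expert feedback. arXiv:2606.30923, 2026.

\bibitem[Strauss et~al.(2026)]{strauss}
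H.~Strauss, L.~Fowl, and N.~Razin.
Which tokens, in what order, and how fast? A theoretical analysis of
on-policy distillation objectives. arXiv:2611.23397, 2026.

\bibitem[Talebi and Maillard(2018)]{talebi}
M.~S. Talebi and O.-A. Maillard.
Variance-aware regret bounds for undiscounted reinforcement learning in MDPs.
arXiv:1803.01626, 2018.

\bibitem[Tiapkin et~al.(2023)]{tiapkin}
D.~Tiapkin, D.~Belomestny, D.~Calandriello, E.~Moulines, A.~Naumov,
P.~Perrault, M.~Valko, and P.~M\'enard.
Demonstration-regularized RL. arXiv:2310.17303, 2023.

\end{thebibliography}

\appendix

\section{Proof for the limitation of the existing analysis}

\subsection{Proof of Proposition~\ref{prop:counter}: Sampled updates can
leave a constant gap}\label{app:counter}

Take $M=\lceil B\sqrt{2n\log2}\rceil$ equally likely prompts and two actions
$0$ and $1$, where action $a$ earns reward $a$. The teacher always plays $1$,
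and $\pi_1$ is uniform. Then $C_0=\log2$, $\tvar=0$ and $\mu_T=1$.

Let $z_x$ be the student's log-odds of action $1$ at prompt $x$. It starts at
$0$, and by \eqref{eq:update} an update at $x$ increases it by
$\eta/\pi_i(1\mid x)$. Hence $\pi_i(1\mid x)\ge\frac12$ throughout, so $C=2$
and each increase is at most $2\eta$. There are at most $nB$ updates in
total, so the average of $z_x$ over prompts never exceeds
\[
\frac{2\eta nB}{M}=\frac{B\sqrt{2n\log2}}{M}\le1 .
\]
The reward gap is the average of $1/(1+e^{z_x})$. The function $1/(1+e^z)$ is
convex and decreasing on $[0,\infty)$, so by Jensen's inequality the gap is
at least $1/(1+e)$. \qed

\section{Proofs for theoretical properties of NPG-DistIL}

\subsection{Proof of Theorem~\ref{thm:main}: DistIL regret guarantee}
\label{app:main}

Fix a round $i$ and a state $s$, and write $p=\pi_T(\cdot\mid s)$,
$q=\pi_i(\cdot\mid s)$ and $w=p/q$. For a positive function $f$ on actions,
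let $q_f=qf/\E_q[f]$. Then
$\KL(p\|q_f)=D_i(s)-\E_p[\log f]+\log\E_q[f]$. Since $\log z\le z-1$,
\begin{equation}\label{eq:key}
\boxed{\;0\le\KL(p\|q_f)\le D_i(s)-\E_p[\log f]+\E_q[f-1].\;}
\end{equation}
We apply this twice, using the bounds\footnote{In the two power series, the
terms of degree at least two have total absolute value at most $(e-2)z^2$ and
$z^2/(2-2|z|)$, respectively.}
\[
e^z\le1+z+\tfrac34z^2\quad(|z|\le1),
\qquad
\log(1+z)\ge z-z^2\quad(|z|\le\tfrac12).
\]

\paragraph{Step 1: An update contracts the divergence.}
Suppose that $\eta C\le1$. Take $f=e^{\eta(w-1)}$, so that $q_f$ is the
update \eqref{eq:update}. Both $\eta w$ and $\eta$ lie in $[0,1]$, so
$|\eta(w-1)|\le1$. Since $\E_q[w-1]=0$ and $qw=p$,
\[
\chi^2:=\E_q[(w-1)^2]=\E_p[w-1]\ge\E_p[\log w]=D_i(s).
\]
Therefore \eqref{eq:key} gives
\begin{equation}\label{eq:contract}
D_{i+1}(s)\le D_i(s)-\eta\chi^2+\tfrac34\eta^2\chi^2
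\le D_i(s)-\tfrac{\eta}{4}\chi^2
\le\big(1-\tfrac{\eta}{4}\big)D_i(s).
\end{equation}

\paragraph{Step 2: The divergence controls the reward gap.}
Let $t>0$ and $b=2\mu_T+t$. Take $f=1+A(s,\cdot)/b$, so that
$|f-1|\le\frac12$. The advantage has mean $0$ and second moment $v(s)$ under
$p$, so $-\E_p[\log f]\le v(s)/b^2$. Multiplying \eqref{eq:key} by $b$ gives
\begin{equation}\label{eq:state}
-\E_q[A(s,\cdot)]\le b\,D_i(s)+v(s)/b .
\end{equation}
Along an episode, $A(s_h,y_h)=r_h+V(s_{h+1})-V(s_h)$. The values telescope
and $V(s_1)$ has mean $J(\pi_T)$, so
\begin{equation}\label{eq:pdl}
J(\pi_T)-J(\pi_i)=-\sum_{h=1}^H\E^{\pi_i}[A(s_h,y_h)].
\end{equation}
Put $K_i=\sum_h\E^{\pi_i}[D_i(s_h)]$. By \eqref{eq:state} and $b\ge t$, the
right-hand side of \eqref{eq:pdl} is at most $(2\mu_T+t)K_i+\tvar/t$. Taking
the infimum over $t>0$ yields
\begin{equation}\label{eq:value}
J(\pi_T)-J(\pi_i)\le2\sqrt{\tvar K_i}+2\mu_TK_i .
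\end{equation}

\paragraph{Step 3: Insert the step size.}
If $n<2C_0$, then $\varepsilon>1$, and \eqref{eq:main} holds because
\eqref{eq:pdl} is at most $\mu_TH$. Otherwise $\eta C\le1$. Applying
\eqref{eq:contract} $n$ times and then $e^z\ge2z$, we obtain at every state
\[
D_{n+1}(s)\le C_0e^{-\eta n/4}=\delta\le\frac{2C_0}{\eta n}=\varepsilon .
\]
Thus $K_{n+1}\le H\delta\le H\varepsilon$, and \eqref{eq:value} with $i=n+1$
proves both claims. \qed

\subsection{Proof of Proposition~\ref{prop:sampled}: Regret with sampled
updates}\label{app:sampled}

If $n<2C_0$, every gap is at most $\mu_TH\le\mu_T|\cS|\varepsilon$ by
\eqref{eq:pdl}. Otherwise \eqref{eq:contract} gives
$D_i(s)\le\frac4\eta\big(D_i(s)-D_{i+1}(s)\big)$ for $s\in\cS_i$, while
$D_{i+1}(s)=D_i(s)$ for $s\notin\cS_i$. Telescoping at each state,
\[
\sum_{i=1}^n\sum_{s\in\cS_i}D_i(s)\le\frac{4|\cS|C_0}{\eta}
=2n|\cS|\varepsilon .
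\]
The set $\cS_i$ contains the $H$ distinct states of a fresh episode of
$\pi_i$. Given the earlier rounds, the inner sum therefore has expectation at
least $K_i$. Hence $\frac1n\sum_i\E[K_i]\le2|\cS|\varepsilon$.
Inequality~\eqref{eq:value} does not depend on how $\pi_i$ was produced, and
its right-hand side is concave and nondecreasing in $K_i$. Averaging it and
applying Jensen's inequality proves the claim. \qed

\end{document}
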